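\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\Rset}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{An elementary proof of the CVaR reformulation in distributionally robust possibilistic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a constraint whose uncertain coefficients are described by a possibility distribution is revisited. Its left-hand side is measured by the largest Conditional Value at Risk over an ambiguity set built from finitely many cuts of this distribution. Guillaume, Kasperski and Zieli\'nski converted such a constraint into an equivalent semi-infinite system, by means of a minimax theorem and strong duality for the problem of moments. A short proof of their theorem, which needs neither tool, is given. One implication is obtained by integrating one inequality. For the other, the constraint is tested on one discrete probability distribution, and a solution to the system is written down from it. No convexity is needed, and a closed formula for the worst-case risk follows.
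\end{abstract}

\section{Introduction}

The probability distribution of the data in an optimization problem is seldom known exactly. In the \emph{distributionally robust} approach, a constraint is therefore imposed for all distributions in some \emph{ambiguity set} at once. Such a set can be described by bounds on the probabilities of nested confidence sets (see, e.g.,~\cite{WKS14,XM10}). \emph{Possibility theory} leads to a description of this kind, because a possibility measure can be read as an upper probability~\cite{DP92}.

Guillaume, Kasperski and Zieli\'nski~\cite{GKZ22} combined the possibilistic model with the \emph{Conditional Value at Risk} (CVaR)~\cite{RU00}. Their main result~\cite[Theorem~1]{GKZ22} replaces the worst-case CVaR constraint with a semi-infinite system, from which all their linear and second-order cone models are derived. Their proof, the only one known to us, has three stages. First, a minimax theorem interchanges the supremum over distributions with the infimum over the threshold~$t$ in the definition of CVaR, as is usual for this criterion (see, e.g.,~\cite{ZF09}). Next, the inner problem of moments is replaced with its dual by a strong duality theorem. Finally, the dual constraints are split over the differences of consecutive confidence sets, and a convexity argument restores the sets themselves. The last two stages follow~\cite{GKZ21,WKS14}.

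More direct arguments are available for the expected value. The worst-case expectation over nested confidence sets is a weighted sum of the maxima over these sets. This is an instance of the upper expectation of Dempster~\cite{D67} (see also~\cite[equation~(8)]{GGKZ23}). A short proof is given by Schuurmans and Patrinos~\cite[Proposition~4]{SP26}, who use a step function for the upper bound and distributions with one atom in each set for the lower bound. In the possibilistic model, it was noticed in~\cite[Sections~4 and~5]{GKZ21} that the expectation of a linear function is largest under a uniform distribution on its maximizers over the cuts. The formula for the expectation could replace the duality theorem in~\cite{GKZ22}. One would then still have to justify the interchange and to relate the formula to the system.

In this paper, we will prove the whole theorem by an argument about as long as the proof of that formula alone. The step function and the discrete distribution are taken from the works just cited, and evaluating a worst-case risk at one dominating distribution is also a known idea (see, e.g.,~\cite{MWW22}). The simplification comes from the way they are used. Every solution to the system already is a suitable step function, which gives one implication at once. The discrete distribution can be chosen \emph{before} the threshold~$t$, which reduces the other implication to minimizing a function of one real variable. Thus no interchange is made and no worst-case expectation is computed. The only existence result we need is that a continuous function attains its extrema on a compact set.

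The remaining sections are arranged in the following way. Section~\ref{secmodel} recalls the model. Section~\ref{secproof} contains the theorem and its complete proof. In Section~\ref{secclosed}, we derive from the proof a closed formula for the worst-case CVaR and a bound on the discretization error.

\section{Uncertain constraints under a possibility distribution}
\label{secmodel}

We keep the notation of~\cite{GKZ22}. Let $\tilde{\pmb{a}}$ be a vector of uncertain coefficients. Its realizations, called \emph{scenarios}, form a set $\mathcal{U}\subseteq\Rset^n$, and $\mathcal{P}(\mathcal{U})$ stands for the set of Borel probability distributions on~$\mathcal{U}$. The knowledge about $\tilde{\pmb{a}}$ is expressed by a \emph{possibility distribution} $\pi:\Rset^n\to[0,1]$, vanishing outside~$\mathcal{U}$, with the \emph{cuts}
\[
\mathcal{C}(0)=\mathcal{U},\qquad \mathcal{C}(\lambda)=\{\pmb{a}\in\Rset^n:\pi(\pmb{a})\geq\lambda\},\quad\lambda\in(0,1].
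\]
The cuts are nested: they shrink as $\lambda$ grows. We will need only the following part of~\cite[Assumption~1]{GKZ22}.

\begin{assum}
\label{as}
The set $\mathcal{U}$ is compact, all the cuts are closed, and $\pi(\hat{\pmb{a}})=1$ for some scenario~$\hat{\pmb{a}}$.
\end{assum}

Hence every cut is nonempty and compact. In~\cite{GKZ22} it is also assumed that $\pi$ is continuous on~$\mathcal{U}$, that the cuts are convex, and that they have nonempty interiors for $\lambda<1$.

Given an integer $\ell\geq1$, put $\Lambda=\{0,\dots,\ell\}$ and $\lambda_i=i/\ell$. The ambiguity set is\footnote{In~\cite{GKZ22} the bound $1-\lambda_i$ is also written as the necessity degree $1-\sup_{\pmb{a}\notin\mathcal{C}(\lambda_i)}\pi(\pmb{a})$. Under the assumptions made there, both forms define the same set. If $\mathcal{C}(\lambda_i)=\mathcal{U}$, the condition is void. Otherwise the two numbers agree, by the continuity of $\pi$ on a segment joining $\hat{\pmb{a}}$ to a point of $\mathcal{U}\setminus\mathcal{C}(\lambda_i)$.}
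\begin{equation}
\label{amb}
\mathcal{P}^{\ell}_\pi=\{{\rm P}\in\mathcal{P}(\mathcal{U}):{\rm P}(\mathcal{C}(\lambda_i))\geq1-\lambda_i,\ i\in\Lambda\}.
\end{equation}
For a risk level $\epsilon\in[0,1)$, the CVaR of a bounded random variable ${\rm X}$ is defined by
\begin{equation}
\label{cvar}
{\rm CVaR}^{\epsilon}_{\rm P}[{\rm X}]=\inf_{t\in\Rset}\Big(t+\frac{1}{1-\epsilon}\E_{\rm P}[{\rm X}-t]_+\Big),
\end{equation}
where $[y]_+=\max\{0,y\}$. Finally, we fix a solution $\pmb{x}\in\Rset^n$, a bound $b\in\Rset$ and a continuous function $g:\Rset\to\Rset$. This covers the convex non-decreasing functions $g$ considered in~\cite{GKZ22}, since a finite convex function on $\Rset$ is continuous.

\section{Reformulating the CVaR constraint}
\label{secproof}

We are ready to state and prove the result of Guillaume, Kasperski and Zieli\'nski.

\begin{thm}[{\cite[Theorem~1]{GKZ22}}]
\label{main}
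The constraint
\begin{equation}
\label{con}
\sup_{{\rm P}\in\mathcal{P}^{\ell}_\pi}{\rm CVaR}^{\epsilon}_{\rm P}[g(\tilde{\pmb{a}}^T\pmb{x})]\leq b
\end{equation}
holds if and only if there are real numbers $w,t,v_0,\dots,v_\ell$ such that
\begin{align}
&w+\sum_{i\in\Lambda}(\lambda_i-1)v_i\leq(b-t)(1-\epsilon),&&\label{s1}\\
&w-\sum_{j\leq i}v_j\geq0&&\forall i\in\Lambda,\label{s2}\\
&w-\sum_{j\leq i}v_j+t\geq g(\pmb{a}^T\pmb{x})&&\forall\pmb{a}\in\mathcal{C}(\lambda_i),\ \forall i\in\Lambda,\label{s3}\\
&v_i\geq0&&\forall i\in\Lambda.\label{s4}
\end{align}
\end{thm}

\begin{proof}
Assume (\ref{s1})--(\ref{s4}). By nestedness, for each $\pmb{a}\in\mathcal{U}$ there is $i\in\Lambda$ such that $\pmb{a}\in\mathcal{C}(\lambda_j)$ exactly when $j\leq i$. For this~$i$, inequalities (\ref{s2}) and (\ref{s3}) give
\[
[g(\pmb{a}^T\pmb{x})-t]_+\leq w-\sum_{j\in\Lambda}v_j\pmb{1}_{[\pmb{a}\in\mathcal{C}(\lambda_j)]}.
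\]
Integrate this with respect to any ${\rm P}\in\mathcal{P}^{\ell}_\pi$. By (\ref{amb}), (\ref{s4}) and (\ref{s1}),
\[
\E_{\rm P}[g(\tilde{\pmb{a}}^T\pmb{x})-t]_+\leq w-\sum_{j\in\Lambda}v_j(1-\lambda_j)\leq(b-t)(1-\epsilon),
\]
and (\ref{con}) follows from~(\ref{cvar}).

Conversely, assume (\ref{con}). Let $M_i$ be the maximum of $g(\pmb{a}^T\pmb{x})$ over $\mathcal{C}(\lambda_i)$, attained at~$\pmb{a}_i$. Then $M_0\geq\dots\geq M_\ell$. Let ${\rm P}^*$ be the distribution of $\pmb{a}_I$, where the index $I$ is uniform on $\{0,\dots,\ell-1\}$. As $\mathcal{C}(\lambda_i)$ contains $\pmb{a}_j$ for all $j\geq i$, we have ${\rm P}^*(\mathcal{C}(\lambda_i))\geq(\ell-i)/\ell$, so ${\rm P}^*\in\mathcal{P}^{\ell}_\pi$. By (\ref{con}), the infimum of
\begin{equation}
\label{F}
F(t)=t+\frac{1}{(1-\epsilon)\ell}\sum_{i=0}^{\ell-1}[M_i-t]_+
\end{equation}
is at most~$b$. It is attained, because $F$ is continuous, non-increasing for $t\leq M_\ell$ and increasing for $t\geq M_0$. Fix $t$ with $F(t)\leq b$ and put
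\[
w=[M_0-t]_+,\qquad v_0=0,\qquad v_i=[M_{i-1}-t]_+-[M_i-t]_+,\quad i=1,\dots,\ell.
\]
Then (\ref{s4}) holds, and telescoping yields
\begin{equation}
\label{tel}
w-\sum_{j\leq i}v_j=[M_i-t]_+,\qquad i\in\Lambda,
\end{equation}
which implies (\ref{s2}) and (\ref{s3}). Now average (\ref{tel}) over $i=0,\dots,\ell-1$. Since $v_j$ occurs $\ell-j$ times,
\[
w+\sum_{j\in\Lambda}(\lambda_j-1)v_j=(F(t)-t)(1-\epsilon)\leq(b-t)(1-\epsilon),
\]
which is~(\ref{s1}).
\end{proof}

\begin{rem}
The same proof works for any nested measurable sets, the largest of which is~$\mathcal{U}$, with $g(\pmb{a}^T\pmb{x})$ replaced by any bounded measurable function that attains a maximum on each of them. It also works for arbitrary levels $0=\lambda_0<\dots<\lambda_\ell=1$. It suffices to give the index $i$ the weight $\lambda_{i+1}-\lambda_i$ instead of $1/\ell$ in ${\rm P}^*$, in (\ref{F}) and in the final average.
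\end{rem}

\section{Closed form of the worst-case CVaR}
\label{secclosed}

In this section, we record two consequences of the above proof, keeping the notation $\pmb{a}_i$, $M_i$, ${\rm P}^*$ and~$F$. Denote by $R_\ell$ the left-hand side of~(\ref{con}), and put $\kappa=(1-\epsilon)\ell$ and $k=\lfloor\kappa\rfloor$.

\begin{cor}
\label{closed}
The supremum in (\ref{con}) is attained at ${\rm P}^*$ for every $\epsilon\in[0,1)$, and
\begin{equation}
\label{formula}
R_\ell=F(M_k)=\frac{1}{\kappa}\Big(\sum_{i=0}^{k-1}M_i+(\kappa-k)M_k\Big).
\end{equation}
\end{cor}

\begin{proof}
Take $b=\min F={\rm CVaR}^{\epsilon}_{{\rm P}^*}[g(\tilde{\pmb{a}}^T\pmb{x})]$. The construction of a solution to (\ref{s1})--(\ref{s4}) used only a point $t$ with $F(t)\leq b$. Hence $R_\ell\leq b$ by Theorem~\ref{main}, and equality holds because ${\rm P}^*\in\mathcal{P}^{\ell}_\pi$.

Away from its breakpoints, $F$ has slope $1-m(t)/\kappa$, where $m(t)$ is the number of indices $i<\ell$ with $M_i>t$. If $t>M_k$, then $m(t)\leq k\leq\kappa$. If $t<M_k$, then $m(t)\geq\min\{k+1,\ell\}\geq\kappa$. So $M_k$ minimizes~$F$, and substituting it into (\ref{F}) gives~(\ref{formula}).
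\end{proof}

Thus the worst-case CVaR is a weighted average of the strict robust values $M_i$ over the $\lceil\kappa\rceil$ largest cuts, with weights independent of~$\pmb{x}$. The other cuts have no influence on the constraint.

The set $\mathcal{P}^{\ell}_\pi$ serves in~\cite{GKZ22} as an approximation of the set $\mathcal{P}_\pi$ of all distributions \emph{consistent with}~$\pi$, i.e. such that ${\rm P}(A)\leq\sup_{\pmb{a}\in A}\pi(\pmb{a})$ for every nonempty Borel set~$A$. Let $R$ be the left-hand side of~(\ref{con}) with $\mathcal{P}_\pi$ in place of $\mathcal{P}^{\ell}_\pi$. Moving one atom of ${\rm P}^*$ gives a bound on the error.

\begin{cor}
The inequalities $0\leq R_\ell-R\leq\dfrac{M_0-M_\ell}{(1-\epsilon)\ell}$ hold.
\end{cor}

\begin{proof}
Applying consistency to the complements of the cuts shows that $\mathcal{P}_\pi\subseteq\mathcal{P}^{\ell}_\pi$, so $R\leq R_\ell$. Let ${\rm Q}$ be the distribution of $\pmb{a}_I$ for $I$ uniform on $\{1,\dots,\ell\}$. If ${\rm Q}(A)>0$ and $i$ is the largest index with $\pmb{a}_i\in A$, then ${\rm Q}(A)\leq i/\ell\leq\pi(\pmb{a}_i)$. Hence ${\rm Q}\in\mathcal{P}_\pi$. For every~$t$,
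\[
t+\frac{1}{1-\epsilon}\E_{\rm Q}[g(\tilde{\pmb{a}}^T\pmb{x})-t]_+=F(t)-\frac{[M_0-t]_+-[M_\ell-t]_+}{\kappa}\geq R_\ell-\frac{M_0-M_\ell}{\kappa},
\]
where we used $R_\ell=\min F$. Taking the infimum over $t$ completes the proof.
\end{proof}

The numbers $M_0$ and $M_\ell$ are the maxima over $\mathcal{C}(0)$ and $\mathcal{C}(1)$, so they do not depend on~$\ell$. For fixed $\pmb{x}$ and~$\epsilon$, the error is therefore $O(1/\ell)$.

\section{Conclusions}

We have proved the reformulation theorem of~\cite{GKZ22} directly from the definitions and under weaker assumptions. The minimax theorem and the duality for the problem of moments can be avoided, because one distribution with at most $\ell$ atoms is the worst for all thresholds and all risk levels. Convexity becomes relevant only at the next stage, in which the maxima over the cuts have to be computed efficiently.

\end{document}
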